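# On the Rough Neural Tangent Kernel and the Butterfly Effect in Deep ReLU Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on randomly initialized ReLU residual networks whose width is fixed while the number of branches $m$ tends to infinity. Hu & Huang (2021) found the law of the diagonal Neural Tangent Kernel (NTK) of each layer at initialization in this regime, and left its dynamics open. We prove that these dynamics are rough. Up to logarithmic factors, a displacement $\delta$ of the hidden features changes the layerwise NTK by $\sqrt\delta$. As a consequence, each gradient step takes the square root of the distance between two training runs, so that a perturbation $\varepsilon$ becomes $\varepsilon^{2^{1-t}}$ after $t$ steps. This happens at small step sizes, for every set of distinct inputs with nonzero labels. For one training example we follow training to its end. Gradient descent reaches zero loss at a linear rate independent of depth. Yet changing the label by $m^{-\lambda}$, for any $\lambda\in(0,1)$, changes the trained function by at least $\exp(-C(\log\log m)^2)=m^{-o(1)}$.

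## 1. Introduction

The training of a deep neural network is governed by its Neural Tangent Kernel (NTK), the inner product of the parameter gradients at two inputs. At infinite width and fixed depth this kernel is deterministic and constant in time (Jacot et al., 2018). Training is then kernel regression, and the trained function depends linearly on the labels.

A constant kernel cannot learn features, which has motivated the study of other limits. Hu & Huang (2021) considered ReLU residual networks of fixed width with $m\to\infty$ branches. They showed that the diagonal Conjugate Kernel and the diagonal NTK of each layer have random limits built from log-normal variables. They took this as evidence that such networks remain trainable, and named the evolution of the NTK during training as the open problem.

It is natural to expect that the kernel moves differentiably, and that training with a small step is as well behaved as descent on a smooth loss. We show that both expectations are false. The main contributions of this paper are the following.

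- We prove a two-sided square-root law for the layerwise NTK along training. A gradient step of size $\eta$ changes it by $\sqrt\eta$ rather than by $\eta$ (Theorem 1 and Corollary 1).
- We determine the exponent with which gradient descent amplifies a perturbation. It halves at every step, so a polynomially small perturbation becomes $m^{-o(1)}$ within $\log_2\log m$ steps (Theorem 2 and Corollary 2).
- For one training example we prove the suggested trainability, with a step size and a rate independent of depth. We also prove that the amplification survives convergence and reaches the predictions (Theorem 3).

## 2. Related Works

**Infinite Depth at Finite Width** Diffusion limits at initialization were obtained by Peluchetti & Favaro (2020) and Hayou (2023). Benning et al. (2026) treat correlated initializations. Training limits are known for smooth branches when the limit is an ordinary differential equation (Chizat, 2025; Chaintron et al., 2026), and Zhang & Hayou (2026) study the training of linear residual networks. The proof of Chizat (2025) propagates errors across steps by Lipschitz estimates. Our results show that no such estimates exist for ReLU branches at the diffusive scaling.

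**Evolution of the NTK** Hanin & Nica (2020) and Seleznova & Kutyniok (2022) study the first NTK update of a feedforward network to first order in the step size. Allen-Zhu et al. (2019) bound the change of the gradient in wide networks from above by counting activation changes. Balduzzi et al. (2017) observed that the gradient of a ReLU network at initialization can resemble a Brownian motion as a function of the input. The same mechanism is at work here, but we need lower bounds at trained parameters, which depend on all the random weights.

**Stability and Reproducibility** On a smooth loss, gradient descent expands distances by at most a constant factor per step (Hardt et al., 2016). Much worse behaviour is known for constructed nonsmooth convex losses (Bassily et al., 2020; Ahn et al., 2022) and for multiscale objectives (Kong & Tao, 2020). Experiments show that tiny perturbations change trained networks substantially (Summers & Dinneen, 2021; Kwok et al., 2025), and that ReLU is less reproducible than smooth activations (Shamir et al., 2020). We know of no earlier proof of a super-exponential amplification law for a randomly initialized network. The effect resembles the loss of predictability in multiscale flows described by Lorenz (1969).

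**Methods** Treating backpropagated gradients as initial conditions is the shooting method of optimal control, used for deep learning by Vialard et al. (2020). Lemma 5 is in the spirit of the lemma of Norris (1986), in the form given by Hairer & Pillai (2013). Appendix C adapts the dyadic argument of Davie (2007) and the sewing argument of Gubinelli (2004).

## 3. Preliminary

**Residual Network** Fix widths $n,n_1\ge1$ and let $\phi$ be the ReLU. For $i=0,\dots,m-1$,
$$x_{i+1}=x_i+m^{-1/2}V_i\,\phi(U_ix_i+b_i)+c_i,\qquad f(x_0)=w\cdot x_m. \tag{1}$$
The entries of $U_i\in\mathbb R^{n_1\times n}$, $V_i\in\mathbb R^{n\times n_1}$, $b_i$ and $w$ are initialized as independent standard Gaussians, and $c_i=0$. This is the network of Hu & Huang (2021) with one hidden layer per branch, except that the inner biases $b_i$ are Gaussian rather than zero. We write $\bar U_i=(U_i,b_i)$ and $\bar x=(x,1)$.

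**Neural Tangent Kernel** The *gates* of a layer are the indicators that its preactivations are positive. With the convention $\phi'(0)=0$, let
$$A_i=\frac{\partial x_{i+1}}{\partial x_i},\qquad J_i=A_{i-1}\cdots A_0,\qquad p_i=\frac{\partial f}{\partial x_i},\qquad K_i=|p_i|^2 .$$
Thus $p_i=A_i^\top p_{i+1}$, and $K_i$ is the diagonal NTK of the bias $c_{i-1}$. In this parametrization the biases $c_i$ contribute order $m$ to the total NTK, and all other parameters together contribute order one. The learning rate therefore carries a factor $1/m$.

**Training Runs** Fix $N$. A *run* consists of inputs $x^1,\dots,x^N$ and $k$ updates of all the parameters,
$$\theta^{t+1}=\theta^t-\frac1m\sum_{a=1}^N\mu^{t,a}\,\nabla_\theta f(x^a;\theta^t). \tag{2}$$
Gradient descent on the square loss with step size $\eta$ and labels $y^a$ is the case $\mu^{t,a}=\eta\,(f(x^a;\theta^t)-y^a)$. In general the coefficients $\mu^{t,a}$ may depend on the initialization in any way. All runs start from the same $\theta^0$.

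A *pass* $\alpha=(t,a)$ is the evaluation of the network $\theta^t$ at $x^a$. We write $x_i^\alpha,p_i^\alpha,f^\alpha$, and so on.

**Stability** Fix $A\ge1$ and $\lambda\in(0,1)$, and put
$$L=(\log m)^A,\qquad t_*=\lceil\log_2\log m\rceil,\qquad \zeta_C=\exp\big(-C(\log\log m)^2\big).$$
A run is *stable* if $k$, $|\mu^{\alpha}|$, $|x_i^\alpha|$, $\|J_i^\alpha\|$ and $\|(J_i^\alpha)^{-1}\|$ are all at most $L$. It is *separated* if $|x_i^{t,a}-x_i^{t,b}|\ge 1/L$ for all $i,t$ and $a\ne b$. These are hypotheses in Theorem 1, Corollary 1 and Theorem 2. They are proved, not assumed, in Corollary 2 and Theorem 3.

The constants $c$ and $C$ never depend on $m$ or $t$.

## 4. Neural Tangent Kernel During Training

For two passes, let $d(\alpha,\beta)=\frac1m\sum_{i<m}|x_i^\alpha-x_i^\beta|$ be the mean distance between their features.

**Theorem 1** (Square-root law). *With probability tending to one, the following holds simultaneously for all passes $\alpha,\beta$ of any one or two stable runs. If $d(\alpha,\beta)\ge m^{-\lambda}$, then*
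$$L^{-C}\sqrt{d(\alpha,\beta)}\ \le\ \max_i|K_i^\alpha-K_i^\beta|\ \le\ L^{C}\sqrt{d(\alpha,\beta)} .$$

**Corollary 1** (Change of the NTK in one step). *With probability tending to one, the following holds at every step $t$ of every stable separated run. If $\eta_t=\max_a|\mu^{t,a}|\ge m^{-\lambda}$, then for every $a$,*
$$L^{-C}\sqrt{\eta_t}\ \le\ \max_i|K_i^{t+1,a}-K_i^{t,a}|\ \le\ L^C\sqrt{\eta_t}.$$

**Remark 1.** For polynomially small steps above the scale $1/m$, the layerwise NTK therefore has no first-order expansion in the step size. The change comes from gates that switch, which differentiation at fixed gates does not see.

## 5. Gradient Descent

Consider two runs with the same inputs, and mark the second with primes. Define
$$\varepsilon=\max_a|\mu^{0,a}-\mu'^{\,0,a}|,\qquad \delta_t=\max_{s\le t}\ \max_{a,i}\,|x_i^{s,a}-x_i'^{\,s,a}| .$$

**Theorem 2** (Amplification of perturbations). *With probability tending to one, the following holds for all pairs of stable separated runs. Suppose that $m^{-\lambda}\le\varepsilon\le1$ and that all the coefficients satisfy*
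$$|\mu^\alpha|\ge 1/L,\qquad |\mu^\alpha-\mu'^\alpha|\le L\,(\varepsilon+|f^\alpha-f'^\alpha|). \tag{3}$$
*Then for $1\le t\le\min(k,t_*)$,*
$$L^{-Ct}\,\varepsilon^{2^{1-t}}\ \le\ \delta_t\ \le\ L^{C}\,\varepsilon^{2^{1-t}} .$$
*In particular, $\delta_{t_*}\ge\zeta_C$ if $k\ge t_*$.*

The hypotheses hold for a training time that does not shrink with depth.

**Corollary 2** (General data sets). *Fix distinct inputs, nonzero labels and $\gamma>0$. There is $T>0$ with the following property. Run gradient descent on the square loss with a step size $\eta\in[(\log m)^{-A},T]$. Run it again after a change of the labels whose largest entry has size $m^{-\lambda}$. With probability at least $1-\gamma-o(1)$,*
$$\delta_t=m^{-\lambda2^{1-t}}(\log m)^{O(t)}\qquad\text{for }1\le t\le\min(T/\eta,\,t_*).$$
*If $\eta\le T/t_*$, then at some step $t\le t_*$ the two network functions differ by at least $\zeta_C$ at a point within distance one of a training input.*

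**Remark 2.** If the update map had a Lipschitz constant independent of depth, $t_*$ steps could enlarge a perturbation only by a power of $\log m$. Here they enlarge it by $m^{\lambda-o(1)}$.

For one example we can follow training to its end.

**Theorem 3** (Trainable but not reproducible). *Fix an input $x$, a label $y\neq0$ and $\gamma>0$. There are $\eta_0,c>0$ with the following property. Fix $\eta\in(0,\eta_0]$, and run gradient descent on the square loss with the labels $y$ and $y+m^{-\lambda}$. With probability at least $1-\gamma-o(1)$:*

*(a) In both runs the residual satisfies $|r_{t+1}|\le(1-c\eta)|r_t|$ for all $t\ge0$, and the parameters converge.*

*(b) The two limiting networks satisfy*
$$\sup_{|\tilde x-x|\le1}|f_\infty(\tilde x)-f'_\infty(\tilde x)|\ \ge\ \exp\big(-C(\log\log m)^2\big).$$

**Remark 3.** The label need not be close to the initial output, and the loss decreases at every step. Even so, the map from the label to the trained function has no Hölder modulus of continuity that is uniform in depth.

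## 6. Overview of Proof

### 6.1. Square Roots

Two passes at distance $\delta$ have different gates in about $m\delta$ layers. Each such layer changes the backpropagated gradient by a term of size $m^{-1/2}$. If these terms formed a martingale, they would add up to $\sqrt\delta$. The next update would then move the two runs apart by $\sqrt\delta$.

### 6.2. Shadows

After one update, every feature depends on the weights of every layer, so the martingale structure is lost. However, once the vectors $p_0^\alpha$ and the coefficients are given, the whole run can be computed in one sweep from the first layer to the last. We deduce that every stable run is almost exactly one of $\exp(L^4)$ processes adapted to depth. Martingale upper bounds and small-ball estimates both survive a union bound of this size. This is done in Appendices A and B.

### 6.3. Convergence and Predictions

The trained biases are Hölder continuous in depth. Appendix C bounds the Jacobians uniformly over such biases. The bound grows slowly enough in the Hölder norm to give convergence for any label. Appendix D proves this, shows that later steps cannot cancel the amplified difference, and transfers the difference to the predictions.

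## 7. Conclusion

In deep ReLU residual networks of fixed width, the layerwise NTK responds to training like a square root, and gradient descent iterates this square root. A network can therefore train at a depth-independent rate while its predictions are extremely sensitive to the labels.

Several questions remain. Our two-sided law concerns the layerwise NTK and not its sum over layers. Convergence to zero loss is proved for one example only. We do not treat deeper branches, or parametrizations in which the weights contribute to the NTK at leading order. We expect, but have not proved, that $\zeta_C$ can be replaced by a negative power of $\log m$.

## A. Training as a Process Adapted to Depth

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le L^CY$ for large $m$. Weights without a time index are the initial weights, and $\mathcal F_i$ is generated by those of layers $0,\dots,i-1$. The *length* of an interval of layers $[i,j)$ is $(j-i)/m$. We work on the event that all initial entries are at most $\log m$ in absolute value and $|w|\ge1/\log m$. Its probability tends to one.

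We use two elementary facts. First, backpropagation gives the correct derivative almost everywhere along any Lipschitz curve of inputs and parameters. This is because $(\phi\circ g)'=\mathbf 1[g>0]\,g'$ almost everywhere for Lipschitz $g$. The second follows by expanding a product.

**(F)** Suppose that all consecutive products of matrices $A_i$ have norm at most $\Lambda$, where $\Lambda\ge1$, and that $\sum_i\|A_i'-A_i\|\le s\le1/(2\Lambda)$. Then corresponding products of the $A_i'$ and the $A_i$ differ by at most $2\Lambda^2s$.

In a stable run, $w^t-w=\tilde O(1/m)$, and hence $1\lesssim|p_i^\alpha|\lesssim1$. The updates of layer $i$ are
$$\begin{aligned}
c_i^{t+1}&=c_i^t-m^{-1}\textstyle\sum_a\mu^\alpha p_{i+1}^\alpha,\\
V_i^{t+1}&=V_i^t-m^{-3/2}\textstyle\sum_a\mu^\alpha p_{i+1}^\alpha\,(G_i^\alpha\bar U_i^t\bar x_i^\alpha)^\top,\\
\bar U_i^{t+1}&=\bar U_i^t-m^{-3/2}\textstyle\sum_a\mu^\alpha G_i^\alpha (V_i^t)^\top p_{i+1}^\alpha\,(\bar x_i^\alpha)^\top,
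\end{aligned} \tag{4}$$
where $\alpha=(t,a)$ and $G_i^\alpha$ is the diagonal matrix of gates. By induction on $t$, the matrices $V_i^t$ and $\bar U_i^t$ move by $\tilde O(m^{-3/2})$ in total.

**Lemma 1** (Shadows). *There is a deterministic set of at most $\exp(L^4)$ codes with the following properties. Each code defines deterministic coefficients, $\mathcal F_i$-measurable variables $x_i^\alpha,p_i^\alpha,J_i^\alpha$, and $\mathcal F_{i+1}$-measurable parameters for layer $i$ at every step. With probability tending to one, every stable run agrees with some code, its shadow, up to $\tilde O(e^{-L^2})$ in all these quantities.*

*Proof.* By adding steps with zero coefficients, we may assume $k=\lfloor L\rfloor$.

Suppose that we are given the coefficients, the vectors $(x_i^\alpha,p_i^\alpha)_\alpha$, and a pattern $(G_i^\alpha)_\alpha$. For $t=0,1,\dots$ in turn, we can compute
$$A_i^\alpha=I+m^{-1/2}V_i^tG_i^\alpha U_i^t,\qquad p_{i+1}^\alpha=(A_i^\alpha)^{-\top}p_i^\alpha,\qquad x_{i+1}^\alpha=x_i^\alpha+m^{-1/2}V_i^tG_i^\alpha\bar U_i^t\bar x_i^\alpha+c_i^t,$$
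and then apply (4). A singular matrix is replaced by the identity. This *sweep* uses no randomness beyond layer $i$.

Choose $C_0$ so that the features and gradients of stable runs are at most $L^{C_0}-1$. Call layer $i$ *critical* if the following three conditions hold:

- its initial entries are at most $\log m$;
- the incoming vectors are at most $L^{C_0}$;
- under some pattern, some preactivation has absolute value at most $\tau=e^{-3L^2/4}$.

Fix a pattern. Within these bounds, induction on $t$ shows that the derivative of $\bar U_i^t-\bar U_i$ with respect to an entry of $b_i$ is $\tilde O(m^{-3/2})$. So each preactivation has derivative at least $1/2$ in its own initial bias. There are $2^{O(L)}$ patterns. Given $\mathcal F_i$, layer $i$ is therefore critical with probability at most $e^{-L^2/2}$.

A code consists of values $(x_0^\alpha,p_0^\alpha,\mu^\alpha)_\alpha$ with entries in $e^{-L^2}\mathbb Z\cap[-L^{C_0},L^{C_0}]$, together with a list of $\lceil L^2\rceil$ patterns. At the $j$-th critical layer the sweep uses the $j$-th pattern, if there is one. Otherwise it uses the signs of its own preactivations. There are $e^{O(L^3)}$ codes. A given code has more than $\lceil L^2\rceil$ critical layers with probability at most $(me^{-L^2/2})^{L^2}$. With probability tending to one, no code does.

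Now take a stable run. Round its values $(x_0^\alpha,p_0^\alpha,\mu^\alpha)$ to the grid, and perform the sweep with its true gates. Let $e_i$ be the largest error in the coefficients, features and gradients up to layer $i$.

As long as $e_i\le1$, induction on $t$ in (4) gives errors $\tilde O(m^{-3/2}e_i)$ in $V_i^t$ and $\bar U_i^t$. The errors in $A_i^\alpha$ are then $\tilde O(m^{-2}e_i)$. Variation of constants with the true Jacobians bounds the error in $p_{i+1}^\alpha$ by $\tilde O(e_0+e_i/m)$. The same bound follows for $mc_i^t$, and then for $x_{i+1}^\alpha$. Hence $e_m\lesssim e_0\lesssim e^{-L^2}$, and (F) controls the Jacobians.

These errors are much smaller than $\tau$, so at noncritical layers the sign rule reproduces the true gates. Store the true patterns of the first $\lceil L^2\rceil$ critical layers in a code. That code follows the sweep just described until it meets a further critical layer, and it meets none. ∎

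**Lemma 2** (Uniform estimates). *Fix an index set of size at most $\exp(L^{C})$. For each index, let $\chi_i$ be $\mathcal F_{i+1}$-measurable indicators, and put $\pi_i=\mathbf E[\chi_i\mid\mathcal F_i]$. Let $a_i$ be matrices determined by $\mathcal F_i$ and $\bar U_i$, and put*
$$M_j=m^{-1/2}\sum_{i<j}\langle a_i,V_i\rangle,\qquad T_I=\frac1m\sum_{i\in I}|a_i|^2 .$$
*With probability tending to one, the following hold for all indices and all intervals $I$.*

*(a) $\sum_I\chi_i\lesssim1+\sum_I\pi_i$ and $\sum_I\pi_i\lesssim1+\sum_I\chi_i$.*

*(b) If $\max_i|a_i|\le m$, then*
$$\operatorname{osc}_IM\lesssim\sqrt{T_I}+m^{-2},\qquad \sqrt{T_I}\lesssim\operatorname{osc}_IM+m^{-1/2}\max_i|a_i|+m^{-2}.$$

*Proof.* (a) Apply Markov's inequality to the supermartingales $\exp\big(\sum(s\chi_i-(e^s-1)\pi_i)\big)$ with $s=\pm1$, and take a union bound.

(b) Given $\mathcal F_i$ and $\bar U_i$, the next increment of $M$ is centered Gaussian with variance $|a_i|^2/m$. By inserting independent Brownian bridges, we can write $M_j=\mathsf B(T_{[0,j)})$ for a Brownian motion $\mathsf B$.

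The oscillation of $\mathsf B$ on an interval of length $u$ lies in $[L^{-C'}\sqrt u,L^{C'}\sqrt u]$, except with probability $O(\exp(-cL^{2C'}))$. For large $C'$, this holds for all indices and all dyadic subintervals of $[0,2m^2]$ of length at least $m^{-5}$. The upper bound follows. For the lower bound, the oscillation of $\mathsf B$ exceeds that of $M$ by at most twice the largest oscillation of $\mathsf B$ during one increment. ∎

From now on we replace stable runs by their shadows. This changes the stability and separation bounds by at most a factor of two. We apply Lemma 2 to finitely many kinds of expression, indexed by pairs of codes, by passes, and by coefficient vectors rounded to $m^{-1}\mathbb Z$.

Put $D_i^\alpha=\operatorname{diag}\mathbf 1[\bar U_i\bar x_i^\alpha>0]$ and $B_i^\alpha=V_iD_i^\alpha U_i$. The matrix $D_i^\alpha$ does not depend on $V_i$. It equals $G_i^\alpha$ unless an entry of $\bar U_i\bar x_i^\alpha$ is within $1/m$ of zero, which by Lemma 2(a) happens in $\tilde O(1)$ layers. Every pass therefore satisfies
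$$x_{i+1}=x_i+m^{-1/2}V_i\phi(\bar U_i\bar x_i)+c_i^t+\tilde O(m^{-2}), \tag{5}$$
$$A_i=I+m^{-1/2}B_i+E_i,\qquad\textstyle\sum_i\|E_i\|\lesssim m^{-1/2}, \tag{6}$$
$$p_{i+1}-p_i=-m^{-1/2}B_i^\top p_i+m^{-1}(B_i^\top)^2p_i+e_i,\qquad\textstyle\sum_i|e_i|\lesssim m^{-1/2}. \tag{7}$$
Also $p_m=w+\tilde O(1/m)$. By (5) and Lemma 2(b),
$$|x_j-x_i|\lesssim\sqrt{|j-i|/m}. \tag{8}$$

A pass is *$\rho$-isolated* at layer $i$ within a family of passes if its feature $x_i$ is at distance at least $\rho$ from those of all the others.

**Lemma 3** (An isolated pass creates noise). *Let $M$ be as in Lemma 2, with $|a_i|\lesssim1$, and let $(u,b)$ be the first row of $\bar U_i$. Suppose that the first column of $a_i$ is*
$$\sum_\alpha\mathbf 1[u\cdot x_i^\alpha+b>0]\;z_i^\alpha(u),$$
*where the sum is over $\tilde O(1)$ passes and the functions $z_i^\alpha$ are $\mathcal F_i$-measurable. Suppose that one pass $\alpha_0$ is $\rho_i$-isolated for $i\in I$, where $\rho_i\le1$. Suppose also that $|z_i^{\alpha_0}(u)|\gtrsim|u\cdot o_i|$ for $\mathcal F_i$-measurable unit vectors $o_i$. If $v=\frac1m\sum_I\rho_i\ge m^{-1+c}$, then*
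$$\operatorname{osc}_IM\gtrsim\sqrt v,\qquad \sum_{i\in I}(M_{i+1}-M_i)^2\gtrsim v .$$

*Proof.* Condition on $\mathcal F_i$. With probability $\gtrsim1$ we have $1/(4L)\le|u|\le1/(2L)$. The direction of $u$ is uniform and independent of $|u|$. With probability at least $1/2$, its inner products with $o_i$ and with the directions of all the differences $x_i^\alpha-x_i^{\alpha_0}$ are $\gtrsim1$ in absolute value.

For such $u$, all the thresholds $-u\cdot x_i^\alpha$ lie in $[-1,1]$, and the threshold of $\alpha_0$ is at distance $\gtrsim\rho_i$ from the others. When $b$ crosses it, the column jumps by $z_i^{\alpha_0}(u)$. So on one side of this threshold the column has norm $\gtrsim1$.

Thus $|a_i|\gtrsim1$ with conditional probability $\gtrsim\rho_i$. Since $V_i$ is Gaussian, the same is true of $|\langle a_i,V_i\rangle|$. Lemma 2(a) shows that each of these events occurs $\gtrsim mv$ times in $I$. This gives the second claim, and Lemma 2(b) gives the first. ∎

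## B. Proofs of the Square-Root Laws

For two passes $\alpha,\beta$, let $\Delta$ denote the value for $\beta$ minus the value for $\alpha$. Put $d_i=|\Delta x_i|$. A *flip* is a layer with $D_i^\alpha\ne D_i^\beta$, and $\chi_i$ is its indicator. Integrating over $b_i$ shows that a flip has conditional probability at most $Cd_i$. Hence
$$\textstyle\sum_I\chi_i\lesssim1+\sum_Id_i. \tag{9}$$

**Lemma 4** (Upper bounds). *Any two passes satisfy the following.*

*(a) $|\Delta p_i|\lesssim\big(\frac1m\sum_{i\le j<m}d_j\big)^{1/2}+m^{-1/2}$ and $\|\Delta J_i\|\lesssim\sqrt{d(\alpha,\beta)}+m^{-1/2}$.*

*(b) On an interval $I=[i,j)$ of length $\ell$,*
$$\Big|\Delta x_j-\Delta x_i-\sum_I\Delta c\Big|\lesssim\sqrt\ell\,\max_Id+1/m.$$

*(c) If the inputs agree, then $\max_id_i\lesssim H+1/m$, where $H=\max_j|\sum_{i<j}\Delta c_i|$.*

*Proof.* (a) Let $Q_i=(J_i^\beta)^{-1}J_i^\alpha$. By (6),
$$Q_{i+1}-Q_i=(J_{i+1}^\beta)^{-1}(A_i^\alpha-A_i^\beta)J_i^\alpha=m^{-1/2}(J_i^\beta)^{-1}(B_i^\alpha-B_i^\beta)J_i^\alpha+\tilde O(\chi_i/m),$$
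up to errors of total size $\tilde O(m^{-1/2})$. The main term vanishes outside flips. Lemma 2(b) and (9) therefore give $\operatorname{osc}_IQ\lesssim(\frac1m\sum_Id_i)^{1/2}+m^{-1/2}$. The claims follow from $Q_0=I$ and the identity
$$J_m^\alpha(J_i^\alpha)^{-1}-J_m^\beta(J_i^\beta)^{-1}=J_m^\beta(Q_m-Q_i)(J_i^\alpha)^{-1}.$$

(b) Subtract the two equations (5) and apply Lemma 2(b).

(c) Put $y_j=\Delta x_j-\sum_{i<j}\Delta c_i$ and $a_i=\phi(\bar U_i\bar x_i^\beta)-\phi(\bar U_i\bar x_i^\alpha)-D_i^\alpha U_iy_i$. Then $|a_i|\lesssim H+\chi_id_i$, and
$$y_{i+1}=A_i^\alpha y_i+m^{-1/2}V_ia_i-E_i^\alpha y_i+\tilde O(m^{-2}).$$
Multiply by $(J_{i+1}^\alpha)^{-1}$, which equals $(J_i^\alpha)^{-1}+\tilde O(m^{-1/2})$, and sum. With $d_*=\max_{i<j}d_i$, Lemma 2(b) and (9) give
$$d_j\lesssim H+1/m+d_*\,(d_*+1/m)^{1/2}.$$
If $H\le L^{-C}$ for a large $C$, induction on $j$ proves the claim. Otherwise it follows from $d_j\lesssim1$. ∎

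### B.1. Proof of Theorem 1

Write $d=d(\alpha,\beta)$. The upper bound follows from Lemma 4(a).

For the lower bound, (7) gives
$$K_{i+1}-K_i=-2m^{-1/2}p_i^\top B_i^\top p_i+m^{-1}\big(|B_i^\top p_i|^2+2p_i^\top(B_i^\top)^2p_i\big),$$
up to errors of total size $\tilde O(m^{-1/2})$. Subtract these expressions for the two passes. The first terms sum to a martingale $M$ of the form in Lemma 3, with $z_i^\alpha(u)=\pm2(u\cdot p_i^\alpha)p_i^\alpha$ and $\rho_i=\min(d_i,1)\gtrsim d_i$.

Let $\ell=L^{-C_1}$. Some interval $I$ of length at most $\ell$ has $v:=\frac1m\sum_Id_i\ge\ell d/2$, and necessarily $v\lesssim\ell$. Lemma 3 gives $\operatorname{osc}_IM\gtrsim\sqrt v$. By Lemma 4(a) and (9), the remaining terms contribute on $I$ at most
$$\tilde O\big(\ell\sqrt d+v+m^{-1/2}\big)=\tilde O\big(\sqrt{\ell v}+m^{-1/2}\big).$$
The implied exponents do not depend on $C_1$. For large $C_1$ the martingale dominates, so $\operatorname{osc}_I\Delta K\gtrsim\sqrt{\ell d}\gtrsim\sqrt d$. ∎

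### B.2. Gradients Cannot Cancel

A *window* is an interval $W$ of length $\gtrsim1$ that ends at layer $m$. For a family of passes and coefficients $|\kappa_\alpha|\le2L$, put
$$g_i=\sum_\alpha\kappa_\alpha p_i^\alpha,\qquad M_j=m^{-1/2}\sum_{i<j}\sum_\alpha\kappa_\alpha(B_i^\alpha)^\top p_i^\alpha .$$
Rounding the coefficients to $m^{-1}\mathbb Z$ changes $g$ and $M$ by $\tilde O(m^{-1/2})$. So the estimates below hold for all real coefficients at once.

We say that $g$ has *amplitude* $\sigma\lesssim1$ on $W$ if, on every subinterval $[i,j)$ of length $\ell$,
$$|M_j-M_i|\lesssim\sigma\sqrt\ell+m^{-1/2},\qquad |g_j-g_i+M_j-M_i|\lesssim\sigma\ell+m^{-1/2}. \tag{10}$$
By (7) and Lemma 2(b), $g$ always has amplitude $1$.

**Lemma 5.** *Suppose that $g$ has amplitude $\sigma$ on $W$, and let $G=\max_W|g|$.*

*(a) Suppose that a pass with $|\kappa_\alpha|\gtrsim1$ is $\rho$-isolated, with $\rho\le1$, on a subinterval of length $\ell\le\rho/\sigma^2$. If $\ell\rho\ge m^{-1+c}$, then $G\gtrsim\sqrt{\ell\rho}$.*

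*(b) If $G\ge m^{-1/2+c}$, then some subinterval $I$ satisfies $\big|\frac1m\sum_Ig_{i+1}\big|\gtrsim G\min(1,G^2/\sigma^2)$.*

*Proof.* (a) Pass to a subinterval of length $\ell'=L^{-C_1}\ell$. Apply Lemma 3 to the first coordinate of $M$, with $z_i^\alpha(u)=\kappa_\alpha u_1p_i^\alpha$. It gives $\operatorname{osc}M\gtrsim\sqrt{\ell'\rho}$. Since $\sigma\ell'\le L^{-C_1/2}\sqrt{\ell'\rho}$, this dominates the remainder in (10) when $C_1$ is large.

(b) By (10), $g$ stays within $G/2$ of its value at the maximizer on an interval of length $\gtrsim\min(1,G^2/\sigma^2)$. Sum over that interval. ∎

**Lemma 6** (One step). *Consider two passes with the same input. Suppose that, up to the errors of Lemma 1, $\Delta c_i=-\frac1m\sum_a\kappa_ap_{i+1}^{t,a}$ for one step $t$ of a separated run. Let $\varepsilon=\max_a|\kappa_a|\ge m^{-1+c}$. Then $\varepsilon\lesssim\max_Wd_i\lesssim\varepsilon$ on every window $W$, and $d(\alpha,\beta)\gtrsim\varepsilon$.*

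*Proof.* Apply Lemma 5 with coefficients $\kappa_a/\varepsilon$, with $\sigma=1$, and with $\rho=1/(2L)$. Some subinterval of $W$ then has $|\sum\Delta c|\gtrsim\varepsilon$, so $\max_Wd_i\gtrsim\varepsilon$ by Lemma 4(b). The upper bound is Lemma 4(c). Since $m|\Delta c_i|\lesssim\varepsilon$, Lemma 4(b) also shows that $d_i$ stays above half its maximum on an interval of length $\gtrsim1$. ∎

Corollary 1 follows from Lemma 6 and from Theorem 1 with a slightly larger $\lambda$.

### B.3. Proof of Theorem 2

Let $g^s=\sum_a(\mu'^{\,s,a}p'^{\,s,a}-\mu^{s,a}p^{s,a})$, so that
$$\Delta c_i^{s+1}-\Delta c_i^s=-g_{i+1}^s/m. \tag{11}$$

*Upper bound.* Lemma 6 gives $\varepsilon\lesssim\delta_1\lesssim\varepsilon$. For $s\le t$, condition (3) and Lemma 4(a) give $|g^s|\lesssim\sqrt{\delta_t}$. So $\delta_{t+1}\lesssim\sqrt{\delta_t}$ by Lemma 4(c). On iterating, the exponents of $L$ form a convergent geometric series.

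*Lower bound.* We prove a stronger statement, needed later, in which the maximum over layers in $\delta_t$ is restricted to a given window $W$. Put
$$h_t=m\max_{s\le t}\max_{i\in W}|\Delta c_i^s|,\qquad \omega_t=1+h_t/\delta_t .$$
Lemma 6 gives $\delta_1\gtrsim\varepsilon$ and $\omega_1\lesssim1$. If $\delta_t\ge1/(4L)$ at some step, the claim holds from then on by monotonicity. Otherwise we show that
$$\omega_{t+1}\lesssim\omega_t,\qquad \delta_{t+1}\gtrsim\omega_t^{-3/2}\sqrt{\delta_t}. \tag{12}$$
By induction, $\omega_t\le L^{Ct}=m^{o(1)}$ for $t\le t_*$. So $\delta_t/\omega_t\ge m^{-\lambda-o(1)}$, and the size conditions of Lemma 5 hold below.

For $s\le t$ we have $|\Delta\mu^{s,a}|\lesssim\delta_t$, and $|\Delta p_i^{s,a}|\lesssim\sqrt{\delta_t}$ on $W$. In the expansion (7) of $g^s$, the differences between the two runs are therefore $\tilde O(\sqrt{\delta_t})$ outside flips and $\tilde O(1)$ at flips. By (9), an interval of length $\ell$ in $W$ contains $\tilde O(1+\ell m\delta_t)$ flips. Hence every $g^s$ with $s\le t$ has amplitude $\sqrt{\delta_t}$ on $W$.

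Choose a pass $(s,a)$ that attains $\delta_t$. By Lemma 4(b), its distance to the corresponding pass of the other run stays above $\delta_t/2$ on a subinterval of length $\gtrsim1/\omega_t$. By separation, it is $\delta_t/2$-isolated there among the passes in $g^s$. Lemma 5(a) gives
$$G:=\max_{s\le t}\max_W|g^s|\gtrsim\sqrt{\delta_t/\omega_t}.$$

Apply Lemma 5(b) to a step $s$ that attains $G$. By (11), one of $\Delta c^s$ and $\Delta c^{s+1}$ has a sum $\gtrsim G/\omega_t$ over a subinterval of $W$. Lemma 4(b) then gives $\delta_{t+1}\gtrsim G/\omega_t$. On the other hand, $h_{t+1}\le(t+1)G$. This proves (12).

Thus $\delta_{t+1}\ge L^{-Ct}\sqrt{\delta_t}$, which iterates to the stated bound. Finally, $\varepsilon^{2^{1-t_*}}\ge e^{-2}$, so $\delta_{t_*}\ge\zeta_C$. ∎

## C. Regularity Uniform in Depth

For a sequence $h=(h_i)$, define
$$\|h\|_*=\max_i|h_i|+\max_{i\ne j}\frac{|h_i-h_j|}{(|i-j|/m)^{2/5}}.$$
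A parameter vector is *$R$-regular* if the following hold:

- $c_i=h_i/m$ with $\|h\|_*\le R$;
- every $V_i$ and $\bar U_i$ is within $m^{-5/4}$ of its initial value;
- $w$ is within $m^{-1/2}$ of its initial value.

These vectors form a convex set.

**Proposition 1.** *For all $\gamma,B>0$ there are $c>0$ and an event of probability at least $1-\gamma-o(1)$ with the following property. Fix $R\ge1$, let $m$ be large, and put $\ell_0=cR^{-1/2}$. On this event, all $R$-regular parameters and all inputs of norm at most $B$ satisfy:*

*(a) $|x_i|\le C_R$, and for $0\le j-i\le\ell_0m$,*
$$\|A_{j-1}\cdots A_i-I\|\le\tfrac12\Big(\frac{j-i}{\ell_0m}\Big)^{2/5}.$$
*In particular, $\|J_i^{\pm1}\|\le C_R$.*

*(b) At each layer, the features of two inputs $x,\tilde x$ are at a distance between $C_R^{-1}\min(1,|x-\tilde x|)$ and $C_R|x-\tilde x|$.*

*(c) Suppose that two inputs, and the sequences $h$ of two such parameters, differ by at most $\vartheta\in[m^{-1/2},1]$. Then the gradients $p_i$ differ by at most $C_R\vartheta^{1/25}$.*

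For dyadic $\ell\in[1/(2m),1]$, the *blocks* of level $\ell$ are the intervals $[\lfloor q\ell m\rfloor,\lfloor(q+1)\ell m\rfloor)$ with integer $0\le q<1/\ell$. Let $z=(x,\ell v)\in\mathbb R^{2n}$. The *orbit* of $z$ in a block $I$ starts from $x$ and uses the initial weights and the constant bias $v/m$. Let $J_{I,j}(z)$ be its Jacobian from the start of $I$ to layer $j$, and let $J_I(z)$ be the value at the end of $I$.

**Lemma 7.** *There is a tight sequence $\Gamma=\Gamma_m\ge1$ such that, with probability tending to one, the following hold for all blocks, all $1\le S\le\log m$ and all $|z|,|z'|\le S$. Here $\Lambda=\Gamma S^{0.01}$.*

*(a) $\|J_{I,j}(z)^{\pm1}-I\|\le\Lambda\ell^{0.49}$. The orbit of $0$ through the whole network is bounded by $\Gamma$.*

*(b) $\|J_I(z)-J_I(z')\|\le\Lambda\big((\ell|z-z'|)^{0.49}+m^{-0.49}\big)$.*

*(c) For every $\tau>0$, the orbit has a preactivation in $[-\tau,\tau]$ in $\tilde O(1+\ell m\tau)$ layers.*

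*Proof.* Condition on all entries being at most $\log m$. They remain independent and symmetric, with bounded densities and moments. For a martingale with differences $\xi_i$ and for $q\ge2$, we use the inequalities (Burkholder, 1973)
$$\big\|\max|M|\big\|_q^2\le C_q\sum\|\xi_i\|_q^2,\qquad \big\|\max|M|\big\|_q\le C_q\Big\|\Big(\sum\mathbf E[|\xi_i|^2\mid\mathcal F_i]\Big)^{1/2}\Big\|_q+C_q\big\|\max|\xi_i|\big\|_q .$$

The Jacobian, the orbit of $0$, and the difference of two orbits after removal of its constant drift are martingales. The inverse Jacobian has the additional drift $m^{-1}J_i^{-1}B_i^2A_i^{-1}$. The first inequality and Gronwall's lemma show that the orbit of $0$ is bounded in $L^q$, and that
$$\big\|\max_j\|J_{I,j}^{\pm1}-I\|\big\|_q\le C_q\sqrt\ell,\qquad \|d_j\|_q\le C_q|z-z'| ,$$
where $d_j$ is the distance between the two orbits.

The difference of the Jacobians satisfies $\Delta J_{i+1}=A_i\Delta J_i+(\Delta A_i)J_i'$. Its conditional variances are at most $\frac Cm(\|\Delta J_i\|^2+d_i\|J_i'\|^2)$. The second inequality and Gronwall's lemma give
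$$\big\|\max_j\|\Delta J_{I,j}\|\big\|_q\le C_q\big(\sqrt{\ell|z-z'|}+m^{-1/2}\log^2m\big). \tag{13}$$
By Hölder's inequality, the same bound holds for the inverses.

Now chain over the grids of mesh $2^{-r}$, from mesh $1$ down to a mesh comparable to $m^{-2}$. Taking the maximum over the blocks of level $\ell$ and over neighbouring points of norm $O(S)$ multiplies these $L^q$ bounds by $C(\ell^{-1}(S2^r)^{2n})^{1/q}$. For large $q$, the second terms of (13) contribute at most $m^{-0.495}$ in total. The first terms, divided by $S^{0.01}(\ell2^{-r})^{0.49}$, are summable over $r$ and over dyadic $\ell$ and $S$. This proves (a) and (b) on the finest grid, with $\Gamma$ bounded in $L^q$. Lemma 2(a) proves (c) on that grid. We may assume $\Gamma\le\log m$.

Finally, compare an arbitrary $z$ with a nearest grid point. The difference of their orbits evolves by secant matrices, which equal $A_i$ except at flips. As long as the orbits are within $m^{-3/2}$, there are $\tilde O(1)$ flips by (c), and each changes $A_i$ by $\tilde O(m^{-1/2})$. By (F) and induction over layers, the orbits stay within $\tilde O(m^{-2})$. Their Jacobians and inverse Jacobians then differ by $\tilde O(m^{-1/2})$. This extends (a), (b) and (c) to all $z$. ∎

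*Proof of Proposition 1.* Restrict to an event on which $\Gamma$ is bounded by a constant. Constants written $C$ do not depend on $R$. Take $S=C_1R^2$ with $C_1$ large, so that $\Lambda\le CR^{0.02}$. We prove (a) for inputs of norm at most $B+1$.

*Features.* As long as $|x_j|\le S$, the change of the weights acts on the forward pass like a change of $h_j$ by $\tilde O(m^{-3/4})$. Call the resulting sequence $\tilde h$.

Fix a block and a vector $v$, and let $\Phi_j$ send the starting point of an orbit to its value at layer $j$. Every layer is the identity plus a contraction, so $\Phi_j$ is a bi-Lipschitz homeomorphism. The points $Y_j=\Phi_j^{-1}(x_j)$ satisfy
$$\Phi_{j+1}(Y_{j+1})=\Phi_{j+1}(Y_j)+(\tilde h_j-v)/m .$$
Lift this segment through $\Phi_{j+1}$ and use Lemma 7(a). As long as the lifts stay in $|z|\le S$, we get $|Y_{j+1}-Y_j|\le2\Lambda|\tilde h_j-v|/m$. So the pass stays within
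$$4\Lambda^2m^{-1}\textstyle\sum_j|\tilde h_j-v| \tag{14}$$
of the orbit with the same starting point.

Taking the whole network and $v=0$ gives $|x_j|\le C\Lambda^2R$. All the points used here and below obey a bound of this form. It is less than $S$ when $C_1$ is large, so the provisos are met.

*Jacobians.* Let $I$ be a block of level $\ell$ that starts at layer $i$. Let $\mathbf J_I$ be the true Jacobian across $I$, and put $J_I^\circ=J_I(x_i,\ell h_i)$. By (14), the pass stays within $C\Lambda^2R\,\ell^{7/5}$ of this orbit. Let $e(\ell)$ be the largest value of $\|\mathbf J_I-J_I^\circ\|$ at level $\ell$.

For $\ell\le2m^{-2/5}$, Lemma 7(c) shows that the two sets of gates differ in $\tilde O(1+m\ell^{12/5})$ layers. By (F),
$$e(\ell)\lesssim\sqrt m\,\ell^{12/5}+m^{-1/2}. \tag{15}$$
This is $o(\ell^{2/5})$ at all these levels. It is $o(\ell^{1.1})$ when $m^{-2/5}\le\ell\le2m^{-2/5}$.

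For $2m^{-2/5}<\ell\le2\ell_0$, split $I$ into its halves $I_1,I_2$. Then $J_I^\circ=J_{I_2}(\tilde z)J_{I_1}^\circ$, where $\tilde z$ is within $C\Lambda^2R\,\ell^{7/5}$ of the point that defines $J_{I_2}^\circ$. For small $c$ we have $\Lambda\ell^{0.49}\le1/100$. Lemma 7(b) gives
$$\|J_I^\circ-J_{I_2}^\circ J_{I_1}^\circ\|\le C\Lambda\big((\Lambda^2R\,\ell^{12/5})^{0.49}+m^{-0.49}\big)\le CR^{0.53}\ell^{1.1}.$$
Since $\mathbf J_I=\mathbf J_{I_2}\mathbf J_{I_1}$, it follows that
$$e(\ell)\le2e(\ell/2)\big(1.01+e(\ell/2)\big)+CR^{0.53}\ell^{1.1}.$$
Now $2\cdot1.02\cdot2^{-1.1}<1$ and $R^{0.53}\ell_0^{1.1}\le c^{1.1}$. For small $c$, induction from (15) therefore gives
$$e(\ell)\le CR^{0.53}\ell^{1.1}\qquad(m^{-2/5}\le\ell\le2\ell_0). \tag{16}$$

By (15), (16) and Lemma 7(a), $\|\mathbf J_I-I\|\le c'(\ell/\ell_0)^{2/5}$ at all levels $\ell\le2\ell_0$, where $c'\to0$ as $c\to0$. An interval $[i,j)$ is a union of at most two blocks from each level $\ell\le2(j-i)/m$. Multiplying their Jacobians proves (a).

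The upper bound in (b) follows by integrating the Jacobian. For the lower bound, lift the segment between the two features back to the input space. The lift travels at least $\min(1,|x-\tilde x|)$ inside the ball of radius $B+1$, where $\|J_i^{-1}\|\le C_R$.

For (c), integrate along the segment between the two inputs and parameter vectors. This shows that the features differ by at most $C_R\vartheta$. Take a level $\ell$ comparable to $\vartheta^{2/5}$. We may assume $\ell\le\ell_0$, since otherwise the claim is trivial. By (16) and Lemma 7(b), the Jacobians of corresponding blocks differ by at most $C_R(\ell^{1.1}+\vartheta^{0.49})$. Telescope over the blocks, and use (a) for an incomplete block. The gradients then differ by at most
$$C_R\big(\ell^{0.1}+\vartheta^{0.49}/\ell+\ell^{2/5}\big)\le C_R\vartheta^{1/25}.\qquad∎$$

## D. Convergence and Predictions

We work on the event of Proposition 1, with $B$ large enough to cover the unit balls around the inputs. Given the hidden layers, each initial output is a centered Gaussian. It lies within $s\le|y|/2$ of a label $y\ne0$ with probability at most $Cs/|y|$, whatever its variance. At an arbitrarily small cost in probability, we may therefore assume that $|w|$ and the absolute initial residuals lie in $[c,C]$.

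### D.1. From Features to Predictions

**Lemma 8.** *Suppose that at some step two stable runs have $R$-regular parameters, with $R$ fixed. Suppose that their features at a common training input $x$ differ by at least $\zeta_C$ in some layer. Then $\sup_{|\tilde x-x|\le1}|f(\tilde x)-f'(\tilde x)|\ge\zeta_{C'}$.*

*Proof.* Replace the networks by their shadows, with readouts $p_m$ and $p_m'$. These are $2R$-regular, and the functions change negligibly. Let $x_i,p_i,A_i$ refer to the training pass of the first network. By (8), there is a deterministic $\ell=\zeta_{C_1}$ such that $|x_i-x_i'|\ge\ell$ on some interval $I$ of length $\ell$. Note that $\ell=m^{-o(1)}$, while $\ell$ is smaller than every fixed power of $1/L$.

Fix a unit vector $e$, and put $\nu=\lceil\ell^{-3}\rceil$, $s=\ell^5$ and $\rho=\ell^8$. For $j=1,\dots,\nu$, consider the test inputs $x+jse$ and $x+(js+\rho)e$, which we mark by $j$ and $j+$. Their features and Jacobians in a shadow network are adapted and need no further code. So (5), (6), (9) and the Jacobian bound of Lemma 4(a) apply to them.

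By Proposition 1(b), the following hold in each network:

- the test features are within $C\ell^2$ of the training features;
- the two members of a pair are at a distance comparable to $\rho$;
- different pairs are at distance at least $cs$.

Let $Z^j=p_m^\top(J_m^{j+}-J_m^j)e$. This is the difference of $\partial_ef$ across pair $j$. Telescoping $p_i^\top(J_i^{j+}-J_i^j)e$ gives
$$Z^j=\sum_ip_{i+1}^\top(A_i^{j+}-A_i^j)J_i^{j+}e+\sum_ip_{i+1}^\top(A_i^j-A_i)(J_i^{j+}-J_i^j)e .$$
The second sum involves $\tilde O(m\ell^2)$ flips, and $\|J_i^{j+}-J_i^j\|\lesssim\sqrt\rho$. Replacing $p_{i+1}$ by $p_i$ and using (6) and Lemma 2(b), we get
$$Z^j=Y_m^j+\tilde O(\ell\sqrt\rho),\qquad Y_q^j=m^{-1/2}\sum_{i<q}p_i^\top(B_i^{j+}-B_i^j)J_i^{j+}e. \tag{17}$$

Define $Y'^j$ in the same way for the second network, and put $X^j=Y^j-Y'^j$. Then $|X_i^j|\lesssim\sqrt\rho$, and
$$\sum_j(X_m^j)^2=\sum_{j,i}(X_{i+1}^j-X_i^j)^2+2\sum_{i,j}X_i^j\,(X_{i+1}^j-X_i^j). \tag{18}$$
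On $I$, the pass $j+$ is $c\rho$-isolated among the four test passes in $X^j$. By Lemma 3, the first term of (18) is $\gtrsim\nu\ell\rho$.

Split the second term into its $Y$ and $Y'$ parts. Within one network, two different pairs flip at the same layer with conditional probability at most $C\rho^2/s$. Indeed, for two different neurons the probability is $O(\rho^2)$. For one neuron, the direction of $u$ must lie in a set of measure $O(\rho/s)$, and $b$ must lie in an interval of length $O(\rho|u|)$.

By Lemma 2(a), each part is therefore a martingale with
$$T_{[0,m)}\lesssim\rho\,(\nu\rho+\nu^2\rho^2/s)\lesssim\nu\rho^2.$$
So the second term of (18) is $\tilde O(\sqrt\nu\,\rho)$, which is negligible compared with $\nu\ell\rho$.

Hence $|X_m^j|\gtrsim\sqrt{\ell\rho}$ for some $j$, and this dominates the error in (17). At one of the two test inputs of that pair, $|\partial_e(f-f')|\ge\ell^5$. By Proposition 1(c), this derivative changes by at most $\ell^5/2$ along a segment of length $c\ell^{125}$. Integrating along the segment gives $\sup|f-f'|\ge c\ell^{130}$. ∎

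### D.2. Proof of Corollary 2

Use Proposition 1 with $R=1$. As long as the parameters are $1$-regular, we have $\|p^\alpha\|_*\le C$ and the residuals are bounded. Each step then adds at most $C\eta$ to $\|h\|_*$ and changes each output by at most $C\eta$. It moves the matrices by $\tilde O(\eta m^{-3/2})$ and $w$ by $O(\eta/m)$.

For small $T$, both runs therefore remain $1$-regular while $t\eta\le T$, and all residuals stay bounded away from zero. By Proposition 1(a) and (b), the runs truncated at $\min(T/\eta,t_*)$ are stable and separated. They satisfy (3) after $A$ is increased, with $\varepsilon=\eta m^{-\lambda}$. Apply Theorem 2 with a slightly larger $\lambda$, and then Lemma 8. ∎

### D.3. Proof of Theorem 3(a)

For $R$-regular parameters, put $P^2=\frac1m\sum_{i=1}^m|p_i|^2$. By Proposition 1(a), $|p_i|$ changes by at most a factor of two on any interval of length $\ell_0$. Hence
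$$\max_i|p_i|\le C\ell_0^{-1/2}P,\qquad P\ge c\,\ell_0^{1/2},\qquad \|p\|_*\le C\ell_0^{-2/5}\max_i|p_i| ,$$
where the second bound uses $|p_m|\ge c$. Together these give
$$\|p\|_*\le C\ell_0^{-7/5}P^2\le C_2R^{7/10}P^2, \tag{19}$$
with $C_2$ independent of $R$. Fix $R$ so large that $2C_2R^{7/10}|r_0|\le R/2$ for both runs.

We show by induction that $\|h^t\|_*\le R/2$ and that $\theta^t$ is $R$-regular. Suppose this holds up to step $t$. For small $\eta$, the segment from $\theta^t$ to $\theta^{t+1}$ is $R$-regular. The chain rule along it gives $r_{t+1}=(1-\eta q_t)r_t$, where
$$q_t=\int_0^1\frac1m\sum_{i=1}^mp_i\big((1-s)\theta^t+s\theta^{t+1}\big)\cdot p_i(\theta^t)\,ds+\tilde O(1/m).$$
By Proposition 1(c), $P_t^2/2\le q_t\le2P_t^2$ once $\eta_0$ is small and $m$ is large. We may also assume $\eta q_t\le1/2$. Thus $r_t$ keeps its sign, and
$$\tfrac12|r_t|\le|r_{t+1}|\le(1-c\eta)|r_t|,\qquad \eta|r_t|P_t^2\le2(|r_t|-|r_{t+1}|). \tag{20}$$
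By (19) and (20),
$$\|h^{t+1}\|_*\le\sum_{s\le t}\eta|r_s|\,\|p^s\|_*\le2C_2R^{7/10}|r_0|\le R/2 .$$
Also $\sum_s\eta|r_s|\le C$, so in total the matrices move by $\tilde O(m^{-3/2})$ and $w$ moves by $O(1/m)$. This closes the induction. The updates are summable, so the parameters converge. ∎

### D.4. Proof of Theorem 3(b)

Take $L=(\log m)^2$ and $k=\lceil C\log m\rceil$. By (20), for large $C$ the functions at step $k$ are within $\tilde O(1/m)$ of their limits on the unit ball around $x$. Both runs are stable up to step $k$.

The initial residuals of the two runs have the same sign, so we may suppose that the outputs $f^t$ and $f'^t$ both increase with $t$. By (20), for $t\le t_*$ the coefficients and the gaps $f^{t+1}-f^t$ have size at least $1/L$ in both runs.

By (8), there is a window $W$ on which $|w\cdot x_i^t-f^t|\le0.1/L$ for all $t\le k$, in both runs. The window version of Theorem 2 from Section B.3 gives a layer $i\in W$ and a step $t_0\le t_*$ such that
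$$|x_i^{t_0}-x_i'^{\,t_0}|\ge\zeta:=\zeta_C. \tag{21}$$

We claim that some pass of step at most $t_*$ is $\zeta$-isolated at layer $i$ among all the passes of steps less than $k$ in both runs. Suppose not. Two passes within distance $\zeta$ have outputs within $0.3/L$. So a neighbour of a pass of step $s\le t_*$ must belong to the other run.

Thus, for each $s\le t_*$, the feature $x_i^s$ is within distance less than $\zeta$ of some $x_i'^{\,\pi(s)}$. Likewise, $x_i'^{\,s}$ is within distance less than $\zeta$ of some $x_i^{\pi'(s)}$. The gaps between outputs force $\pi$ and $\pi'$ to be strictly increasing, so $\pi(s)\ge s$ and $\pi'(s)\ge s$. Therefore
$$f'^{\,\pi(s)}\le f^s+0.3/L\le f^{\pi'(s)}+0.3/L\le f'^{\,s}+0.6/L .$$
This forces $\pi(s)=s$, which contradicts (21). The claim follows.

By (8), the isolated pass remains $\zeta/2$-isolated on an interval of length $\gtrsim\zeta^2$. Apply Lemma 5, with amplitude $1$, to
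$$g=\sum_{t<k}(\mu'^{\,t}p'^{\,t}-\mu^tp^t),\qquad\text{for which }\ \Delta c_i^k=-g_{i+1}/m .$$
Part (a) gives $\max|g|\gtrsim\zeta^{3/2}$. Part (b) then gives an interval on which $|\sum\Delta c^k|\gtrsim\zeta^{9/2}$. By Lemma 4(b), the features at step $k$ differ by $\gtrsim\zeta^{9/2}$ in some layer. By Lemma 8, the functions at step $k$ differ by at least $\zeta_{C'}$ somewhere on the unit ball around $x$. Since $\zeta_{C'}=m^{-o(1)}$, their limits differ there by at least $\zeta_{C'}/2$. ∎
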